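\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\zhat}{\hat z}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf An exchange argument for sign recovery by Thresholded Justice Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Descloux, Boyer, Josse, Sportisse and Sardy that Thresholded Justice Pursuit recovers the signs of large coefficients exactly when these signs are identifiable. Both directions come straight from the definition of identifiability. Necessity takes one triangle inequality. Sufficiency takes one exchange, borrowed from proximity theory in optimization, which moves the parameter and its estimate towards each other. The argument also removes the assumption that the nonzero coefficients have comparable sizes, and its threshold depends only on the design and the noise.
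\end{abstract}

\section{Introduction}

Suppose that a response $y\in\R^n$ follows the linear model with sparse corruptions
\begin{equation}\label{model}
y=X\beta^0+\sqrt n\,\omega^0+\epsilon,
\end{equation}
with design $X\in\R^{n\times p}$, coefficients $\beta^0\in\R^p$, corruptions $\omega^0\in\R^n$ and noise $\epsilon\in\R^n$. \textit{Justice Pursuit} (JP) fits $y$ exactly by a pair $(\beta,\omega)$ of least weighted $\ell_1$-norm. \textit{Thresholded Justice Pursuit} (TJP) then erases the small entries of this pair. Theorem~1 of \citet{descloux} determines when TJP finds the signs of $\beta^0$ and $\omega^0$, and our aim is a simpler proof of that theorem.

\paragraph{Related literature.}
The theorem extends a result of \citet{tardivel} on the uncorrupted model, which \citet{graczyk} later generalized to polyhedral penalties. The proof of \citet{descloux} starts from a null space characterization of identifiability taken from \citet{daubechies}. It rescales the parameters and their estimates, extracts convergent subsequences, and shows that the limiting parameter is again identifiable. The error is then negligible relative to the \emph{largest} coefficient, so a further assumption is needed to compare it with the smallest one.

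Error bounds that are linear in the noise are known by other routes. A unique $\ell_1$-minimizer has a strict dual certificate and is a sharp minimizer, and these properties lead to such bounds \citep{grasmair,zhang,fadili}. One can also invoke the Lipschitz stability of linear programs \citep{mangasarian}; see \citet{meng} for $\ell_1$ problems. \citet{bellec} relates bounded Lasso error to noiseless recovery of the sign pattern.

Our method comes from a different source. Exchanging a sign-compatible vector between two optimal solutions is the device behind the proximity theorems of \citet{cook} and, for separable convex objectives, \citet{hochbaum}; see \citet{ekbatani} for a survey of related bounds. Sign patterns were used to obtain bounds free of the weights by \citet{stewart}, in weighted least squares.

\paragraph{Contributions.}
We claim neither the exchange device nor the existence of a linear error bound as new. Our observation is that a single exchange, between the true parameter and its JP estimate, replaces the asymptotic analysis described above. The resulting proof quotes none of the preceding results, and needs no null space characterization, duality or subgradients. It also gives more than the original statement, since one of the three assumptions on the parameters disappears and the threshold no longer grows with the signal. The separate result of \citet{descloux} on Gaussian designs (their Proposition~2) is not considered here.

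\paragraph{Organization.}
Section~\ref{sec:def} recalls the estimator and Section~\ref{sec:main} states the theorem, whose entire proof is Appendix~\ref{app:main}. Section~\ref{sec:explicit} and Appendix~\ref{app:explicit} add a formula for the threshold, which the theorem does not need.

\paragraph{Notation.}
Let $m:=p+n$. We write a pair $(\beta,\omega)$ as one vector $z\in\R^m$ and, for a given $\lambda>0$, put
\[
A:=\begin{bmatrix}X&\sqrt n\,I_n\end{bmatrix},
\qquad
\norm{z}:=\norm{\beta}_1+\lambda\norm{\omega}_1 .
\]
We set $z_{\min}:=\min\{|z_j|:z_j\ne0\}$, with $\min\emptyset=+\infty$. For $v\in\R^m$, let
\[
K(v):=\{(t_1v_1,\dots,t_mv_m)\ :\ t_1,\dots,t_m\ge0\}.
\]
This closed cone consists of the vectors whose nonzero entries have the same signs as the corresponding entries of $v$. It depends only on $\sign(v)$, so there are $3^m$ such cones.

\section{Thresholded Justice Pursuit}

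\subsection{Definition of the estimator}\label{sec:def}

In this notation, model \eqref{model} reads $y=Az^0+\epsilon$ with $z^0=(\beta^0,\omega^0)$. A JP solution is any
\begin{equation}\label{JP}
\zhat\in\argmin_{z\in\R^m}\ \norm{z}\quad\text{s.t.}\quad Az=y .
\end{equation}
One exists for every $y$, since $A$ has rank $n$. The TJP estimate at level $\tau\ge0$ is $\eta_\tau(\zhat)$, where $\eta_\tau$ sets to zero the entries of absolute value at most $\tau$ and keeps the others.

\subsection{Identifiability and sign recovery}\label{sec:main}

\begin{definition}
A vector $z=(\beta,\omega)$ is \textit{identifiable} (for $X$ and $\lambda$) if it is the only solution of \eqref{JP} for $y=Az$, that is, if
\[
\norm{z+g}>\norm{z}\qquad\text{for every nonzero } g\in\ker A .
\]
\end{definition}

We use two consequences of this definition.

\begin{lemma}\label{lem:cone}
If $v$ is identifiable, then so is every $z\in K(v)$.
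\end{lemma}

\begin{lemma}\label{lem:error}
There is a constant $C>0$, depending only on $X$, with the following property. If $z$ is identifiable, $\epsilon\in\R^n$, and $\zhat$ is any JP solution for $y=Az+\epsilon$, then
\[
\norm{\zhat-z}_\infty\le C\norm{\epsilon}_2 .
\]
\end{lemma}

\begin{proof}
Both lemmas are proved in Appendix~\ref{app:main}.
\end{proof}

Now fix $X$ and $\lambda$, and let $z^{(r)}=(\beta^{(r)},\omega^{(r)})$, $r\ge1$, be parameters such that
\begin{enumerate}[(i)]
\item $\sign(z^{(r)})$ equals a fixed vector $\theta\in\{-1,0,1\}^m$;
\item $z^{(r)}_{\min}\to+\infty$ as $r\to+\infty$.
\end{enumerate}
These are the first two assumptions of \citet{descloux}, with their two sign vectors joined into one. Their assumption (iii) asks that $z^{(r)}_{\min}\ge q\norm{z^{(r)}}_\infty$ for some $q>0$, and they allow $\tau$ to depend on $r$. The following statement therefore contains their Theorem~1.

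\begin{theorem}\label{thm:main}
Let $X\in\R^{n\times p}$ and $\lambda>0$.

\textbf{Necessary condition}: Suppose that \eqref{JP} has a unique solution $\zhat$ for the observed $y$. If $\sign(\eta_\tau(\zhat))=\sign(z^0)$ for some $\tau\ge0$, then $z^0$ is identifiable.

\textbf{Sufficient condition}: Suppose that (i) and (ii) hold and that $\theta$ is identifiable. For every $\epsilon\in\R^n$ there are $\tau>0$ and $R>0$ such that, for all $r\ge R$, every JP solution $\zhat^{(r)}$ for $y=Az^{(r)}+\epsilon$ satisfies
\[
\sign\bigl(\eta_\tau(\zhat^{(r)})\bigr)=\theta .
\]
\end{theorem}

\begin{proof}
This is derived from the two lemmas in Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[Finite signals]
The proof works entry by entry. If $z^0$ is identifiable and $\tau\ge C\norm{\epsilon}_2$, then TJP gives the correct sign to every entry of $z^0$ that is zero or exceeds $2\tau$ in absolute value. In particular, $\sign(\beta^0)$ is recovered as soon as $\beta^0_{\min}>2\tau$, however large or small the corruptions are.
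\end{remark}

\begin{remark}[Exchange vs.\ sharpness]
A proof through sharp minima first shows that the objective grows linearly from $z$ along $\ker A$, at a rate determined by $\sign(z)$ and $\lambda$. It then corrects for the noise and compares the two optimal values. The exchange needs neither step, and its constant does not involve the growth rate. For example, let $n=p=1$, $X=1$, $\lambda>1$ and $z=(1,0)$. Then $\norm{z+t(-1,1)}-\norm{z}=(\lambda-1)t$ for $t\in[0,1]$. The growth rate vanishes as $\lambda\downarrow1$, while the constant in Lemma~\ref{lem:error} stays the same.
\end{remark}

\subsection{An explicit threshold}\label{sec:explicit}

Call $B\subset\{1,\dots,m\}$ a \textit{basis} if the columns of $A$ indexed by $B$ form an invertible $n\times n$ matrix $A_B$. Let $e^B\in\R^m$ equal $A_B^{-1}\epsilon$ on $B$ and zero elsewhere, so that $e^B$ fits the noise exactly with these columns. The next result parallels a property of weighted least squares proved by \citet{bental}.

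\begin{prop}\label{prop:hull}
In the setting of Lemma~\ref{lem:error}, the error $\zhat-z$ is a convex combination of the vectors $e^B$. Hence Theorem~\ref{thm:main} holds with any positive $\tau\ge\max_B\norm{A_B^{-1}\epsilon}_\infty$.
\end{prop}

\begin{proof}
The argument is given in Appendix~\ref{app:explicit}.
\end{proof}

This is a worst-case bound for a fixed design, and it can be large when some $A_B$ is nearly singular.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
Positive scaling preserves identifiability, so we may assume that $z_j=t_jv_j$ with all $t_j\in[0,1]$. Then $\norm{v}=\norm{z}+\norm{v-z}$, and every nonzero $g\in\ker A$ satisfies
\[
\norm{z+g}\ge\norm{v+g}-\norm{v-z}>\norm{v}-\norm{v-z}=\norm{z}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
The error $d:=\zhat-z$ satisfies $Ad=\epsilon$. We claim that
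\begin{equation}\label{key}
K(d)\cap\ker A=\{0\}.
\end{equation}
Otherwise, take a nonzero $g$ in this intersection, scaled so that $g_j=t_j(\zhat_j-z_j)$ with all $t_j\in[0,1]$. For each $j$,
\[
|z_j+g_j|+|\zhat_j-g_j|
=|(1-t_j)z_j+t_j\zhat_j|+|t_jz_j+(1-t_j)\zhat_j|
\le|z_j|+|\zhat_j| .
\]
Summing with the weights $1$ and $\lambda$ gives $\norm{z+g}+\norm{\zhat-g}\le\norm{z}+\norm{\zhat}$. But $\norm{z+g}>\norm{z}$ because $z$ is identifiable, and $\norm{\zhat-g}\ge\norm{\zhat}$ because $\zhat$ solves JP. This contradiction proves \eqref{key}.

Let $U$ be the union of the finitely many cones $K(v)$ that meet $\ker A$ only at $0$. It is a closed cone determined by $X$. On the compact set $\{x\in U:\norm{x}_\infty=1\}$ the continuous function $\norm{Ax}_2$ is positive, so it is at least some $1/C>0$. Since $d\in U$, we get $\norm{d}_\infty\le C\norm{Ad}_2=C\norm{\epsilon}_2$.
\end{proof}

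\begin{proof}[Proof of Theorem~\ref{thm:main}]
For necessity, note that $\zhat$ is the only JP solution for $y=A\zhat$, so it is identifiable. Thresholding keeps or erases each entry, so $\sign(z^0)=\sign(\eta_\tau(\zhat))$ implies $z^0\in K(\zhat)$. By Lemma~\ref{lem:cone}, $z^0$ is identifiable.

For sufficiency, fix a positive $\tau\ge C\norm{\epsilon}_2$, and use (ii) to choose $R$ such that $z^{(r)}_{\min}>2\tau$ for $r\ge R$. By (i), $z^{(r)}\in K(\theta)$, so $z^{(r)}$ is identifiable by Lemma~\ref{lem:cone}. Lemma~\ref{lem:error} then gives $\norm{\zhat^{(r)}-z^{(r)}}_\infty\le\tau$. Let $r\ge R$. If $\theta_j=0$, then $|\zhat^{(r)}_j|\le\tau$ and this entry is erased. If $\theta_j\ne0$, then $\theta_j\zhat^{(r)}_j\ge|z^{(r)}_j|-\tau>\tau$, so this entry is kept and has sign $\theta_j$.
\end{proof}

\section{Proof of Proposition~\ref{prop:hull}}\label{app:explicit}

\begin{proof}
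We follow the usual decomposition of a point of a polytope into vertices. By induction on $|\supp(d)|$, we show that every $d$ satisfying $Ad=\epsilon$ and \eqref{key} is a convex combination of the $e^B$.

If the columns of $A$ indexed by $\supp(d)$ are linearly independent, then $\supp(d)$ is contained in a basis $B$, because $A$ has rank $n$. In this case $d=e^B$.

Otherwise there is a nonzero $g\in\ker A$ with $\supp(g)\subset\supp(d)$. By \eqref{key}, neither $g$ nor $-g$ belongs to $K(d)$, so the products $g_jd_j$ take both signs. We may therefore define
\[
a:=\min_{j:\,g_jd_j<0}|d_j/g_j|>0,
\qquad
b:=\min_{j:\,g_jd_j>0}|d_j/g_j|>0 .
\]
The vectors $d+ag$ and $d-bg$ lie in $K(d)$, are mapped to $\epsilon$ by $A$, and have smaller supports than $d$. Their cones are contained in $K(d)$, so they also satisfy \eqref{key}. The induction hypothesis applies to both, and $d$ lies on the segment joining them.

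Taking $d=\zhat-z$ proves the first assertion and gives $\norm{\zhat-z}_\infty\le\max_B\norm{A_B^{-1}\epsilon}_\infty$. This bound can replace $C\norm{\epsilon}_2$ in the proof of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
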